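# A NOTE ON THE GAP BETWEEN UNIVARIATE AND UNIFORM BREAKDOWN POINTS FOR THE STAHEL–DONOHO ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gather and Hilker (1997) pass from their modified MAD to the Stahel–Donoho estimator by a criterion which says that, for continuous statistics, the uniform breakdown point is the smallest breakdown point at a projection of the data. We show that this criterion is false and determine by how much it can fail. For $p\ge2$ and $n\ge p+5$ we construct continuous equivariant statistics which have the breakdown point of the median and the modified MAD at every univariate sample, but uniform breakdown point $1/n$ at every sample of $n$ points in general position in $\mathbb R^p$. With Huber type weights, one outlier then destroys the Stahel–Donoho scatter estimate. Lipschitz continuity restores the criterion, so the results of Gather and Hilker on the modified MAD stand, but no weaker modulus of continuity does. For semialgebraic statistics the gap is at most $(p-1)/n$ at almost every sample, and this bound is attained if also $n\ge 3p-1$.

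*AMS subject classifications.* Primary 62F35; secondary 62H12.

*Key words and phrases.* Uniform breakdown point, modified MAD, Stahel–Donoho estimator, Cantor set, semialgebraic statistic.

---

The estimator of Stahel (1981) and Donoho (1982) weights each observation according to its least favorable projection. One would therefore like to certify its robustness by a calculation in one dimension, as Gather and Hilker (1997) do for the median and a modified MAD. We ask how much such a calculation guarantees for other location and scale statistics.

Throughout, $p\ge2$, $n\ge p+5$ and $M=\lfloor (n-p+1)/2\rfloor$. A univariate sample is a vector $Y=(y_1,\dots,y_n)$, and $\|Y\|$ is its maximum norm. A *pair* $[\mu,\sigma]$ consists of permutation invariant real functions on $\mathbb R^n$ with $\sigma\ge0$, $\mu(bY+c)=b\mu(Y)+c$ and $\sigma(bY+c)=|b|\sigma(Y)$. For $G\subset\{1,\dots,n\}$ let $Y_G=(y_i)_{i\in G}$ and, with $1/0=\infty$,

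$$B_G(y)=\sup\{|\mu(Y)|+\sigma(Y)+1/\sigma(Y): Y_G=y\}.$$

The replacement breakdown point $\varepsilon^*(Y;\mu,\sigma)$ of Donoho and Huber (1983) is the smallest $m/n$ such that $B_G(Y_G)=\infty$ for some $G$ of size $n-m$.

Now let $X=(x_1,\dots,x_n)$ be a sample in $\mathbb R^p$, with projections $a'X=(a'x_1,\dots,a'x_n)$ for $a$ in the unit sphere $S_{p-1}$. The uniform breakdown point $\varepsilon^{**}(X;\mu,\sigma)$ of Tyler (1994) is the smallest $m/n$ such that $\sup_a B_G(a'X_G)=\infty$ for some $G$ of size $n-m$. Clearly

$$\varepsilon^{**}(X;\mu,\sigma)\le\min_{a\in S_{p-1}}\varepsilon^*(a'X;\mu,\sigma).\tag{1}$$

The Stahel–Donoho estimator at a sample $Z=(z_1,\dots,z_n)$ is

$$T=\frac{\sum w_iz_i}{\sum w_i},\qquad V=\frac{\sum w_i(z_i-T)(z_i-T)'}{\sum w_i},$$

where

$$w_i=w(r_i),\qquad r_i=\sup_{a\in S_{p-1}}\frac{|a'z_i-\mu(a'Z)|}{\sigma(a'Z)}.$$

By a *weight function* we mean a positive continuous $w$ on $[0,\infty)$ for which $r^2w(r)$ is bounded. It is of *Huber type* if $(1+r)^2w(r)$ is also bounded away from zero, as for the weights $\min\{1,(r_0/r)^2\}$ of Maronna and Yohai (1995). The estimator breaks down when it becomes undefined or $|T|+\operatorname{tr}V+\operatorname{tr}V^{-1}$ becomes unbounded.

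Suppose that $X$ is in general position, so that no hyperplane contains more than $p$ of its points. Then

$$\min\{\varepsilon^{**}(X;\mu,\sigma),M/n\}\le\varepsilon^*(X;T,V)\le M/n.\tag{2}$$

The upper bound holds for all affine equivariant scatter statistics [Davies (1987)]. The lower bound goes back to Tyler [(1994), Theorem 3.1]. It holds because, below this level of contamination, all $w_i(1+|z_i|^2)$ are bounded and more than $p$ original points keep weights bounded away from zero.

Put $d_i=y_i-\operatorname{med}(Y)$. The modified MAD $\operatorname{mad}_p(Y)$ is the average of the $\lceil(n+p)/2\rceil$th and the $(\lfloor(n+p)/2\rfloor+1)$th smallest of the $|d_i|$. Lemma 1 of Gather and Hilker (1997) gives

$$\varepsilon^*(Y;\operatorname{med},\operatorname{mad}_p)=M/n\quad\text{if no value occurs more than $p$ times in }Y.\tag{3}$$

Call a pair *matched* if

$$\varepsilon^*(Y;\mu,\sigma)=\varepsilon^*(Y;\operatorname{med},\operatorname{mad}_p)\quad\text{for every }Y\in\mathbb R^n.$$

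For a matched pair and $X$ in general position, the right side of (1) is $M/n$.

In their account of Tyler's concept, Gather and Hilker [(1997), page 2025] assert equality in (1) whenever $\mu(a'Z)$ and $\sigma(a'Z)$ are continuous in $a$ for each $Z$. By (2), every continuous matched pair would then give a Stahel–Donoho estimator with the maximal breakdown point. Under a stronger hypothesis the equality is easy to prove.

**LEMMA 1.** *If $\mu$ and $\sigma$ are Lipschitz on $\mathbb R^n$, then equality holds in* (1) *for every $X$.*

The median and $\operatorname{mad}_p$ have Lipschitz constants 1 and 2, so they are covered. Our main result shows that under any weaker modulus of continuity the criterion can fail completely, and at all samples in general position at once.

**THEOREM 1.** *Let $A>0$. Let $\omega$ be positive and nondecreasing on $(0,1]$, with $\omega(\delta)\to0$ and $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. There is a continuous matched pair $[\mu,\operatorname{mad}_p]$ with the following properties.*

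(i) *$|\mu(Y)-\mu(\tilde Y)|\le C\omega(\|Y-\tilde Y\|)$ for some constant $C$ and all distinct $Y,\tilde Y\in[0,1]^n$.*

(ii) *$\mu(Y)=\operatorname{med}(Y)$ whenever $\max_i|d_i|\le A\operatorname{mad}_p(Y)$.*

(iii) *For every $X$ in general position, $\varepsilon^{**}(X;\mu,\operatorname{mad}_p)=1/n$.*

(iv) *For every such $X$ and every weight function of Huber type, one replaced point can make $\operatorname{tr}V$ arbitrarily large.*

For example, $\mu$ can be taken locally Hölder of every order below 1. Nor can the criterion be saved by a choice of weights.

**THEOREM 2.** *There is a continuous matched pair such that, for every $X$ in general position and every weight function, two replaced points can bring $V$ arbitrarily close to the zero matrix.*

Both examples use a Cantor set of positive measure. Most statistics in use are much simpler: their graphs are *semialgebraic*, that is, finite unions of sets described by finitely many polynomial equations and inequalities. This is true of L-statistics and of quantiles of pairwise means or differences. It is also true of M- and S-estimates with piecewise polynomial scores, given a semialgebraic rule for choosing among solutions. For such statistics the $p-1$ degrees of freedom of the direction are worth at most $p-1$ outliers at almost every sample. Continuity is not needed.

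**THEOREM 3.** *Let $\mu$ and $\sigma$ be semialgebraic or, more generally, definable in an o-minimal expansion of the real field. Then, for Lebesgue almost every $X\in\mathbb R^{np}$,*

$$\varepsilon^{**}(X;\mu,\sigma)\ge\min_{a\in S_{p-1}}\varepsilon^*(a'X;\mu,\sigma)-\frac{p-1}{n}.\tag{4}$$

Even for continuous pairs, the constant in (4) cannot be improved if $n\ge3p-1$, and the exceptional set cannot be removed if $n\ge3p+1$.

**THEOREM 4.** (i) *Let $n\ge3p-1$ and $m=M-p+1=\lfloor(n-3p+3)/2\rfloor$. There is a continuous semialgebraic matched pair with $\varepsilon^{**}(X;\mu,\sigma)=m/n$ for every $X$ in general position. With weights of Huber type, $m$ replaced points can make $|T|$ arbitrarily large.*

(ii) *For each $X$ in general position there is a continuous semialgebraic matched pair, depending on $X$, with $\varepsilon^{**}(X;\mu,\sigma)=1/n$.*

All proofs are in the Appendix. For $n\ge3p-1$, the results determine exactly what the univariate breakdown points of Gather and Hilker guarantee at almost every sample. The best possible guarantees for the uniform breakdown point of a matched pair are

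$$\frac1n\left\lfloor\frac{n-p+1}2\right\rfloor,\qquad \frac1n\left\lfloor\frac{n-3p+3}2\right\rfloor,\qquad \frac1n$$

for Lipschitz, continuous semialgebraic and continuous pairs, respectively. By (2), the same values apply to the Stahel–Donoho estimator with weights of Huber type.

The difficulty with the continuity criterion is that $B_G$ is a supremum over a noncompact set of corrupted samples. Continuity of the pair makes $B_G$ only lower semicontinuous, so it may be finite at every projection without being bounded. The conclusions of Gather and Hilker about the modified MAD are unaffected, by Lemma 1. Our examples are built for the purpose, and we do not claim that any statistic in current use has the defect.

Later work has concentrated on particular statistics. Zuo (2003, 2004, 2006) obtains breakdown points of projection based location estimators with medians and modified MADs. Davies and Gather (2005) modify the MAD so that it has the maximal univariate breakdown point in the presence of ties. We know of no earlier counterexample to the continuity criterion and no earlier general bound of the form (4).

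## APPENDIX

Write $s=\operatorname{mad}_p$ and $h=\lfloor(n+p)/2\rfloor+1=n-M+1$. Note that $3\le M<n/2$.

If fewer than $M$ values of $Y$ are replaced, at least $h$ remain. The median then stays between $\min Y$ and $\max Y$, and $s$ is at most the range of $Y$. On the other hand, $M$ copies of a large value make $s$ explode. Hence $n\varepsilon^*(Y;\operatorname{med},s)\le M$, and it is the scale which breaks down first. Thus $[\mu,s]$ is matched provided that, for each $Y$, the statistic $\mu$ stays bounded under fewer than $n\varepsilon^*(Y;\operatorname{med},s)$ replacements.

The letter $C$ denotes positive constants which may depend on $X$, the pair and $w$, but not on the direction or the corrupted sample.

**PROOF OF LEMMA 1.** Suppose that $\sup_aB_G(a'X_G)=\infty$. There are unit vectors $a_\nu\to a$ and samples $Y_\nu$ with $(Y_\nu)_G=a_\nu'X_G$ along which $|\mu|+\sigma+1/\sigma\to\infty$. Change the coordinates of $Y_\nu$ in $G$ to $a'X_G$. This alters $\mu$ and $\sigma$ by amounts tending to zero, so $|\mu|+\sigma+1/\sigma$ remains unbounded. Hence $B_G(a'X_G)=\infty$. □

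By Lemma 1 and (3), if $X$ is in general position and $Z$ differs from $X$ in fewer than $M$ points, then

$$|\operatorname{med}(a'Z)|\le C,\qquad 1/C\le s(a'Z)\le C\qquad\text{for all }a\in S_{p-1}.\tag{5}$$

The next lemma allows one construction to serve for all samples, however nearly degenerate. It is a form of the approximate Helly property of the hyperbolic plane, and we prove it directly.

**LEMMA 2.** *Let $U_1,\dots,U_N$ be finite sets of lines through the origin of $\mathbb R^2$. Suppose that each has at least two elements and that any two have an element in common. After a suitable invertible linear map, each $U_i$ contains two lines whose angle has sine at least $1/12$.*

**PROOF.** Let $\eta_i$ be the largest sine of an angle between two lines of $U_i$, and suppose that $\eta=\min_i\eta_i<1/12$. We have $\eta>0$. Rotate so that the first axis belongs to a set attaining this minimum, and apply $L=\operatorname{diag}(1,2)$.

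The sine of the angle between unit vectors $u$ and $v$ is multiplied by $2/(|Lu||Lv|)$, where $|Lu|^2=1+3u_2^2$. This factor is always at least $1/2$. If $\eta_i\le3\eta$, then the common line and the triangle inequality for sines show that every unit vector on a line of $U_i$ has $|u_2|\le4\eta<1/3$. For such a set the factor is at least $3/2$.

Whether $\eta_i>3\eta$ or $\eta_i\le3\eta$, the new value of $\eta_i$ is therefore at least $3\eta/2$. Finitely many repetitions prove the lemma. □

We now construct the functions used in Theorems 1 and 2. By deleting small open intervals around the rationals, choose a closed nowhere dense set $K\subset\mathbb R$ whose complement has measure less than $2^{-n}/36$. The set

$$\Gamma=\{(u,v)\in\mathbb R^2: uv=0\text{ or }\log|u/v|\in K\}$$

is a closed union of lines through the origin. For a quadruple of indices $q=(q_1,q_2,q_3,q_4)$, let $D_q(Y)$ be the distance in maximum norm from $(y_{q_1}-y_{q_2},\,y_{q_3}-y_{q_4})$ to $\Gamma$. Then $D_q$ has Lipschitz constant 2, and $D_q(bY+c)=|b|D_q(Y)$.

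For $j=1,2,\dots$ put

$$f_j(s,D)=\min\{s^2/D,\ j^2D\},\qquad f_j(s,0)=0.$$

Differentiation on the two regions $s\le jD$ and $s\ge jD$ shows that $f_j$ has Lipschitz constant at most $3j^2$ on $[0,\infty)^2$. The assumptions on $\omega$ allow us to choose $b_j\ge2+A$ with

$$\min\{6j^2\delta,\ 1/b_j\}\le\omega(\delta)\qquad\text{for }0<\delta\le1.\tag{6}$$

For $i=1,\dots,n$ define

$$\psi_i(Y)=\sup_{j\ge1}\ \min\Big\{\frac{(|d_i|-As)_+}{b_j},\ \min_{|G|=h,\ i\notin G}\ \max_{q\in G^4}f_j(s,D_q)\Big\}.\tag{7}$$

These functions have three properties.

(a) We have $\psi_i(bY+c)=|b|\psi_i(Y)$ and $0\le\psi_i\le|d_i|/2$. Moreover, $\psi_i=0$ if $s=0$ or $|d_i|\le As$. All this is immediate from (7).

(b) On $[0,1]^n$ the function $\psi_i$ has modulus of continuity $\omega$. Indeed, the $j$th term of the supremum has Lipschitz constant at most $6j^2$ and takes values in $[0,1/b_j]$, so (6) applies. By (a), $\psi_i$ is then continuous on $\mathbb R^n$.

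(c) For each fixed $Y$, the function $\psi_i$ stays bounded under fewer than $M$ replacements. To see this, let $R$ be the range of $Y$ and let $G$ be a set of $h$ unchanged indices. If $i\in G$, then $\psi_i\le|d_i|\le R$. If $i\notin G$, use this $G$ in (7). The numbers $D_q$, $q\in G^4$, are unchanged, and $s\le R$. Hence $\psi_i$ is at most the largest $R^2/D_q(Y)$ with $D_q(Y)>0$, and it is zero if there is no such $q$.

The bound in (c) is not uniform over the projections of any sample in general position.

**LEMMA 3.** *Let $X$ be in general position, and let $(z_1,\dots,z_{n-1})$ be either $(x_1,\dots,x_{n-1})$ or $(x_1,\dots,x_{n-2},x_1)$. There are unit vectors $a_\nu\to a_0$ and numbers $t_\nu\to\infty$ such that $a_0'x_1,\dots,a_0'x_n$ are distinct and the samples $Z_\nu=(z_1,\dots,z_{n-1},t_\nu a_0)$ satisfy $\psi_n(a_\nu'Z_\nu)\to\infty$.*

**PROOF.** No three of the $x_i$ are collinear, and a generic linear map $P:\mathbb R^p\to\mathbb R^2$ preserves this property. Let $G$ range over the $h$-subsets of $\{1,\dots,n-1\}$. Let $U_G$ be the set of lines spanned by the nonzero vectors $P(z_i-z_l)$, $i,l\in G$.

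Any two sets $G$ share at least $2h-(n-1)\ge p+2\ge4$ indices, and hence three noncollinear points. So Lemma 2 applies. After changing $P$ accordingly, we find for each $G$ a quadruple $q=q(G)\in G^4$ such that $P(z_{q_1}-z_{q_2})$ and $P(z_{q_3}-z_{q_4})$ are nonzero and have polar angles $\beta,\gamma$ with $|\sin(\beta-\gamma)|\ge1/12$.

For $0<\alpha<\pi$ let $a(\alpha)$ be the unit vector in the direction of $P'(\cos\alpha,\sin\alpha)'$, and put

$$\theta_G(\alpha)=\log\left|\frac{a(\alpha)'(z_{q_1}-z_{q_2})}{a(\alpha)'(z_{q_3}-z_{q_4})}\right|=\text{const}+\log\left|\frac{\cos(\alpha-\beta)}{\cos(\alpha-\gamma)}\right|.$$

The poles of $\theta_G$ divide $(0,\pi)$ into at most three intervals. On each of them

$$\left|\frac{d\theta_G}{d\alpha}\right|=\frac{|\sin(\beta-\gamma)|}{|\cos(\alpha-\beta)\cos(\alpha-\gamma)|}\ge\frac1{12}.$$

Hence the set where $\theta_G\notin K$ has measure less than $3\cdot12\cdot2^{-n}/36=2^{-n}$.

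There are fewer than $2^n$ sets $G$, and $a(\alpha)'X$ has ties for only finitely many $\alpha$. We can therefore choose $\alpha_0$ such that $a(\alpha_0)'X$ has no ties and $\theta_G(\alpha_0)\in K$ for all $G$. Near $\alpha_0$ each $\theta_G$ is a homeomorphism, so the union of the sets $\theta_G^{-1}(K)$ is nowhere dense there. Choose $\alpha_\nu\to\alpha_0$ outside this union, and put $a_\nu=a(\alpha_\nu)$ and $a_0=a(\alpha_0)$. We may assume that $a_\nu'a_0\ge1/2$ and that $a_\nu'X$ has no ties.

The numbers $D_{q(G)}(a_\nu'Z_\nu)$ do not depend on $t_\nu$. They are positive because $\Gamma$ is closed, and they tend to zero because $\theta_G(\alpha_0)\in K$. Let $D_\nu^-$ and $D_\nu^+$ be their minimum and maximum over $G$. By (5) and (7), for every $j$,

$$\psi_n(a_\nu'Z_\nu)\ge\min\Big\{\frac{t_\nu/2-C}{b_j},\ j^2D_\nu^-,\ \frac1{CD_\nu^+}\Big\}.$$

For each $\nu$, choose first $j$ and then $t_\nu\ge\nu$ so large that the last term is the smallest. This term tends to infinity. □

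**PROOF OF THEOREM 1.** Put

$$\mu(Y)=\operatorname{med}(Y)+\sum_{i=1}^n\operatorname{sgn}(d_i)\psi_i(Y).\tag{8}$$

This statistic is permutation invariant. By (a) it is equivariant and satisfies (ii), and by (c) the pair $[\mu,s]$ is matched.

Let $Y,\tilde Y\in[0,1]^n$ be at distance $\delta>0$. If $d_i$ has different signs at these samples, it vanishes somewhere on the segment between them, and so does $\psi_i$. Thus (b) gives $|\mu(Y)-\mu(\tilde Y)|\le\delta+2n\omega(\delta)$ in all cases. This proves (i) and continuity.

Apply Lemma 3 with $z_i=x_i$ for $i<n$. For these $i$, the values $\psi_i(a'Z_\nu)$ are bounded by (a) and (5). Hence $|\mu(a_\nu'Z_\nu)|\to\infty$, although only one point has been replaced. Without a replacement there is no breakdown, again by (a) and (5). This proves (iii).

For (iv) consider the outlyingness $r_i$ at $Z_\nu$, with $\nu$ large. The direction $a_\nu$ shows that $r_i\to\infty$ for $i<n$. It shows the same for $i=n$, since in this direction $|a_\nu'z_n-\mu|\ge|d_n|/2-C$. On the other hand, (a) and (5) give $r_i\le Ct_\nu$ for all $i$. Therefore $w_n$ and $W=\sum_{i<n}w_i$ both tend to zero, and both are at least $1/(Ct_\nu^2)$. It follows that

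$$\operatorname{tr}V=\frac{\sum_{i<l}w_iw_l|z_i-z_l|^2}{(W+w_n)^2}\ge\frac{t_\nu^2}{4}\,\frac{Ww_n}{(W+w_n)^2}\ge\frac{t_\nu^2\min\{W,w_n\}}{16\max\{W,w_n\}}\to\infty.\qquad\square$$

**PROOF OF THEOREM 2.** Fix any $A$ and $\omega$ as in Theorem 1, and let $\psi=\sum_i\psi_i$. Let $g_1\le g_2$ be the two smallest of the distances $|y_i-y_l|$, $i<l$. If $g_1<g_2$ and $s>0$, let $\xi$ be the midpoint of the unique closest pair, and put

$$\kappa=\frac{\psi}{s}\min\Big\{\frac{g_2-g_1}{s},\ \frac{s}{s+|\xi-\operatorname{med}|}\Big\},$$

$$\mu=\operatorname{med}+\min\{1,\kappa\}(\xi-\operatorname{med}),\qquad\sigma=\frac{s}{\max\{1,\kappa\}}.$$

Otherwise put $\kappa=0$ and $[\mu,\sigma]=[\operatorname{med},s]$. This defines a pair, and for $s>0$ we have

$$|\mu-\operatorname{med}|\le\psi,\qquad s^2/\max\{s,\psi\}\le\sigma\le s.\tag{9}$$

Continuity is clear where $g_1<g_2$ and $s>0$. As we approach a sample with $g_1=g_2$ and $s>0$, we have $\kappa\to0$ while $\xi$ stays bounded. At samples with $s=0$, continuity follows from (9), (a) and (b).

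By (9) and (c), the pair does not break down before $[\operatorname{med},s]$ does. It does not break down later either. Indeed, $\sigma$ implodes whenever $s$ does, and $M\ge3$ copies of a large value give $g_1=g_2=0$, so that $\sigma=s$ explodes. Thus the pair is matched.

Apply Lemma 3 with $z_{n-1}=x_1$. Every projection of $Z_\nu$ has $g_1=0$, so $\xi=a'x_1$ whenever $\xi$ is defined. If $\kappa\ge1$, then $\mu=a'x_1$. If $\kappa<1$, then $\sigma=s$ and $|a'x_1-\mu|\le|a'x_1-\operatorname{med}|$. By (5) we obtain $r_1\le C$, and hence $w_1\ge1/C$.

In the directions $a_\nu$, the gap $g_2$ is eventually bounded away from zero, $|\xi-\operatorname{med}|$ is bounded and $\psi\to\infty$. The corresponding values $\kappa_\nu$ of $\kappa$ therefore tend to infinity. For large $\nu$ we also have $|a_\nu'(z_i-x_1)|\ge|z_i-x_1|/C$ for all $i$, so $r_i\ge\kappa_\nu|z_i-x_1|/C$. Since $r^2w(r)$ is bounded,

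$$\operatorname{tr}V\le\frac{\sum_iw_i|z_i-x_1|^2}{w_1}\le\frac{C}{\kappa_\nu^2}\to0.\qquad\square$$

**PROOF OF THEOREM 3.** We use the following standard facts about definable sets and functions [van den Dries (1998), Chapters 1, 3 and 4]. They hold in particular for semialgebraic ones.

1. Sets described by first order formulas in definable objects are definable.
2. A definable real function on an open box is continuous on some smaller open box.
3. A definable set of dimension at least $d$ has a projection onto $d$ of the coordinates with nonempty interior.
4. Definable maps do not increase dimension. If all fibers of such a map have dimension at most $d$, the dimension of its domain exceeds that of its image by at most $d$.
5. A definable subset of $\mathbb R^N$ of dimension less than $N$ is a Lebesgue null set.

For a nonempty index set $H$, let $E_H$ be the set of $y\in\mathbb R^H$ such that $B_H(y)<\infty$ but $B_H$ is unbounded in every neighborhood of $y$. This set is definable by fact 1 and has empty interior by fact 2. For $|G|\ge p$ let

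$$F_G=\{y\in\mathbb R^G: y_H\in E_H\text{ for all }H\subset G\text{ with }|H|=|G|-p+1\}.$$

By fact 3, $\dim F_G\le|G|-p$.

We now count dimensions as in the usual transversality argument. For each $a\in S_{p-1}$ the linear map $X\mapsto a'X_G$ is onto $\mathbb R^G$. Hence $\{X:a'X_G\in F_G\}$ has dimension at most $np-p$. By fact 4, the set $\{(X,a):a'X_G\in F_G\}$ has dimension at most $np-1$, and so does its projection to $\mathbb R^{np}$. Thus almost every $X$ satisfies

$$a'X_G\notin F_G\qquad\text{for all }a\in S_{p-1}\text{ and all }G\text{ with }|G|\ge p.\tag{10}$$

Fix such an $X$, and let $m=n\varepsilon^{**}(X;\mu,\sigma)$. If $n-m<p$, then (4) is trivial. Otherwise there are a set $G$ of size $n-m\ge p$ and unit vectors $a_\nu\to a$ with $B_G(a_\nu'X_G)\to\infty$.

For $H\subset G$ we have $B_H(y_H)\ge B_G(y)$, so $B_H$ is unbounded in every neighborhood of $a'X_H$. By (10), some $H\subset G$ of size $n-m-p+1$ has $a'X_H\notin E_H$. This forces $B_H(a'X_H)=\infty$, and hence $n\varepsilon^*(a'X;\mu,\sigma)\le m+p-1$. □

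**PROOF OF THEOREM 4.** (i) Note that $m\ge1$. Let $Q$ be the $m$th largest of the $|d_i|$. For a set $I$ of $p$ indices, let $\delta_I$ and $\Delta_I$ be the smallest and largest of the distances $|y_i-y_l|$ for distinct $i,l\in I$, and let $e_I=\max_{i\in I}|d_i|$. For $s>0$ put

$$\lambda=\max_{|I|=p}\min\Big\{\frac{s^2}{\Delta_I^2},\ \frac{\delta_IQ}{s^2},\ \frac{Q}{s+e_I}\Big\},\qquad\mu=\operatorname{med}+s\lambda\,\frac{\sum_id_i}{\sum_i|d_i|}.$$

For $s=0$ put $\mu=\operatorname{med}$.

If $\delta_I=0$, the minimum is zero. Otherwise its cube is at most the first term times the square of the second, which is at most $Q^2/s^2$. Hence

$$|\mu-\operatorname{med}|\le s^{1/3}Q^{2/3}.\tag{11}$$

The pair $[\mu,s]$ is semialgebraic. It is continuous where $s>0$, and by (11) also where $s=0$.

To see that it is matched, fix $Y$. Suppose that $\lambda\to\infty$ along a sequence of samples with fewer than $n\varepsilon^*(Y;\operatorname{med},s)\le M$ replacements. Along this sequence $|\operatorname{med}|$, $s$ and $1/s$ are bounded. After passing to a subsequence, we may fix the set of replaced indices, the maximizing set $I$ and a set $J$ of $m$ indices with $|d_i|\ge Q$.

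The third term in the minimum shows that $Q\to\infty$ and that eventually $e_I<Q$. Thus all indices in $J$ are replaced, and $I\cap J=\varnothing$. The first two terms show that eventually $0<\delta_I\le\Delta_I\to0$. Two unchanged values have a constant distance, so at least $p-1$ indices in $I$ are replaced. This makes $m+p-1=M$ replacements, a contradiction.

Now let $X$ be in general position. Under fewer than $m$ replacements, $Q$ is bounded uniformly in $a$. Hence (5) and (11) give $\varepsilon^{**}(X;\mu,s)\ge m/n$.

For the reverse inequality, let $a_0$ be a unit normal of the hyperplane through $x_1,\dots,x_p$. Choose $v\perp a_0$ such that $v'x_1,\dots,v'x_p$ are distinct. Form $Z_t$ by replacing the last $m$ points of $X$ by $ta_0$, and let $a_t$ be the unit vector in the direction of $a_0+t^{-1/3}v$.

Consider $a_t'Z_t$ with $I=\{1,\dots,p\}$ as $t\to\infty$. Both $\delta_I$ and $\Delta_I$ have exact order $t^{-1/3}$, and $Q$ has exact order $t$. The quantities $e_I$, $s$ and $1/s$ are bounded, and $\sum d_i/\sum|d_i|\to1$. Therefore $\mu(a_t'Z_t)\ge t^{2/3}/C$ for large $t$, which proves $\varepsilon^{**}(X;\mu,s)=m/n$.

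By (11), $|\mu(a'Z_t)|\le Ct^{2/3}$ in every direction. Thus $r_i$ has exact order $t^{2/3}$ at the original points and exact order $t$ at the replaced ones. With weights of Huber type, the share of the replaced points in the total weight has exact order $t^{-2}/t^{-4/3}=t^{-2/3}$. Hence $|T|$ has exact order $t^{1/3}$.

(ii) Choose a unit vector $a_0$ such that $a_0'X$ has no ties. In the definition of $\Gamma$ and $D_q$, replace $K$ by the finite set of all values

$$\log|a_0'(x_{q_1}-x_{q_2})/a_0'(x_{q_3}-x_{q_4})|,\qquad q_1\ne q_2,\ q_3\ne q_4.$$

Define $\mu$ by (8), now with

$$\psi_i=\min_{|G|=h,\ i\notin G}\ \max_{q\in G^4}\ \min\{s^2/D_q,\ D_q|d_i|/s\},$$

where the inner minimum is zero if $sD_q=0$. These functions are semialgebraic. They are continuous where $s>0$, and also where $s=0$ because $\psi_i\le(s|d_i|)^{1/2}$. With this bound for the unchanged indices, the argument for (c) shows that $[\mu,s]$ is matched.

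In each $h$-subset $G$ of $\{1,\dots,n-1\}$ choose distinct $i,j,l$, and put $q(G)=(i,j,i,l)$. The vectors $x_i-x_j$ and $x_i-x_l$ are linearly independent. Hence $D_{q(G)}(a'X)$ vanishes only for $a$ in finitely many hyperplanes, and it does vanish at $a_0$. So there are unit vectors $a_\nu\to a_0$ with $0<D_{q(G)}(a_\nu'X)\to0$ for all $G$.

Replace $x_n$ by $t_\nu a_0$. If $t_\nu$ grows fast enough, (5) gives $\psi_n\to\infty$ in the directions $a_\nu$, while the other $\psi_i$ remain bounded. Thus one replacement makes $\mu$ unbounded, and $\varepsilon^{**}(X;\mu,s)=1/n$. □
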